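# Optimal Adaptive Composition of PAC Privacy without Posterior Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC Privacy sets the noise of a release by simulating that release on the prior distribution of the secret. When an adversary requests releases adaptively, the resulting mutual information budgets no longer add up, and the best known remedy is to recalibrate on the posterior. We ask what is still guaranteed to a user who keeps calibrating on the prior. We answer exactly, for every total budget $v$ and every prior success rate.

If each release is charged its true mutual information, the optimal probability of recovering a long secret in full is $e^{\mathrm{li}(1-v)}$, where $\mathrm{li}$ is the logarithmic integral. It reaches $1$ at exactly one nat. If each release is charged the usual variance bound for Gaussian noise, the non-adaptive guarantee survives with the arguments of its KL-divergence exchanged, and the probability is $1-e^{-v}$. We then give an unbiased perturbation that restores linear composition without posterior computation. Its squared error exceeds that of standard PAC noise by a doubly logarithmic factor, which we prove necessary.

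## 1 Introduction

A user holds sensitive data $X\sim\mathsf D$ and publishes a noisy version of some computation $\mathcal M(X)$. PAC Privacy, introduced by Xiao and Devadas [1], limits the probability $q$ that an adversary then completes an inference task whose prior success rate is $p$. Its basic inequality [1, Theorem 1] says that, for $q\ge p$ and published output $Y$,

$$\mathrm{kl}(q\|p):=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\le \mathsf{MI}(X;Y).\tag{1}$$

The right side can be controlled by running $\mathcal M$ as a black box on fresh samples from $\mathsf D$. For a fixed list of mechanisms, the budgets obtained in this way add up [1, Theorem 7].

Now suppose that the adversary chooses each mechanism after reading the earlier answers. The simulations still sample from $\mathsf D$, although the adversary's belief has changed. Zhu, Sridhar and Devadas [2] point out that the conditional leakage is then uncontrolled. Two remedies are known.

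(a) **Posterior Tracking**: The user can maintain the posterior of $X$ and calibrate each release on it [2]. Budgets then add up. However, the algorithm enumerates the support of $\mathsf D$, and large supports are left open in [2].

(b) **Worst-case Noise**: The user can additionally enforce a bound for every input distribution. As discussed in [2], the known result of this kind either grows quadratically in the number of releases or gives up instance-based noise.

Both remedies are designed to bound the total mutual information. But PAC Privacy is defined through $q$, and (1) is only one way to bound $q$. This suggests a question that appears not to have been asked:

*If the user simply keeps calibrating on the prior, and the budgets sum to $v$, how large can an adaptive adversary make $q$?*

Our results are as follows.

1. **A Threshold at One Nat**: When each release is charged its exact mutual information, we find the optimal $q$ for all $p$ and $v$ (Theorem 1). A non-trivial guarantee exists if and only if $v<1-p$. In particular, none remains at $v=1$, the budget used in the experiments of [1].

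2. **Gaussian Calibration Reverses the Divergence**: Under the variance bounds used by the automatic algorithms of [1], the optimal guarantee is $\mathrm{kl}(p\|q)\le v$ (Theorem 2). It is non-trivial at every budget. For membership inference with $p=1/2$, it is strictly stronger than the guarantee that [2] derives from posterior tracking at the same budget.

3. **Each Round Gains a Logarithm**: With $k$ releases, a uniform secret among $N$ candidates is identified with optimal probability $(1+o(1))\,v/\log^{(k)}N$, where $\log^{(k)}$ is the $k$-fold iterated logarithm (Theorem 3).

4. **Linear Composition without the Posterior**: Let $R$ be the factor by which PAC noise improves on worst-case Gaussian noise. Multiplying the squared error by $O(\log\log R)$ restores (1) against adaptive adversaries (Theorem 4). This order is optimal among unbiased perturbations that ignore the history (Theorem 5).

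**Paper Organization**: Section 2 defines the interaction. Section 3 gives the optimal composition theorems, and Section 4 gives the new perturbation. We discuss related works in Section 5 and conclude in Section 6. Proofs are in the appendix.

## 2 Prior-Calibrated Interaction

Logarithms are natural unless a base is shown. The prior $\mathsf D$ has finite support, of arbitrary size. A *release* is a Markov kernel $K$, where $K_x$ is the law of the output when $X=x$. We write $\bar K=\mathbb E_{X\sim\mathsf D}K_X$.

**Definition 1 (Charges).** The *mutual information charge* of a release is
$$c_{\mathrm{MI}}(K)=\mathbb E_{X\sim \mathsf D}\,\mathcal D_{KL}(K_X\|\bar K).$$
For a release $\mathcal M(X)+\mathcal N(0,\Sigma_B)$ with deterministic $\mathcal M$, the *Gaussian charge* is
$$c_{\mathrm G}(K)=\tfrac12\mathrm{Tr}\big(\Sigma\,\Sigma_B^{-1}\big),$$
where $\Sigma$ is the covariance of $\mathcal M(X)$ under $\mathsf D$. Directions in which $\mathcal M$ is constant are ignored. For a mechanism with a uniform seed $\theta$ from a finite set and noise $\mathcal N(0,\sigma^2\mathbf I)$, the Gaussian charge is
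$$c_{\mathrm G}(K)=\frac1{2\sigma^2}\,\mathbb E_{X,X'}\min_\pi\,\mathbb E_\theta\|\mathcal M(X,\theta)-\mathcal M(X',\pi(\theta))\|^2 ,$$
where $X,X'\sim\mathsf D$ are independent and $\pi$ ranges over permutations of the seeds.

The analyses of Algorithms 1 and 2 in [1] bound $c_{\mathrm G}$ and show that $c_{\mathrm{MI}}\le c_{\mathrm G}$. The optimal perturbation problem and the verification algorithm of [1, Section 4.3] use $c_{\mathrm{MI}}$ directly. The standard PAC noise for a charge $b$ is

$$\Sigma_B=\frac{\mathrm{Tr}\,\Sigma^{1/2}}{2b}\,\Sigma^{1/2},\qquad \mathbb E\|B\|^2=\frac{(\mathrm{Tr}\,\Sigma^{1/2})^2}{2b}.\tag{2}$$

**Definition 2 (Adaptive Interaction).** The secret $X\sim\mathsf D$ is drawn once. In round $t=1,\dots,T$, a release $K^t$ is selected as a function of the history $H_{t-1}$, and $Y_t\sim K^t_X$ is published using fresh randomness. The history consists of the earlier outputs and of coins that are independent of $X$. The interaction has *budget* $v$ for a charge $c$ if $\sum_t c(K^t)\le v$ along every history. All charges are computed under $\mathsf D$.

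At the end, the adversary computes a guess $\tilde X$ from $H_T$. As in [1], an inference task is a binary criterion $\rho$. Its prior success rate is $\sup_{\tilde x}\Pr(\rho(\tilde x,X)=1)$, and the adversary's success rate is $q=\Pr(\rho(\tilde X,X)=1)$. A guess may be any object, for example a list of candidates.

**Definition 3 (Optimal Success Rate).** For $\bullet\in\{\mathrm{MI},\mathrm G\}$, let $q_\bullet(p,v)$ be the supremum of $q$ over all priors, all tasks with prior success rate at most $p$, all finite $T$, and all interactions with budget $v$ for $c_\bullet$.

**Remark 1 (Simulation Error).** Suppose the charge in round $t$ is certified by fresh simulations that fail with probability at most $\gamma_t$. Our upper bounds on $q$ then hold with an additional term $\sum_t\gamma_t$. To see this, put the simulation coins in the history and stop at the first failed certificate. Our attacks concern exact calibration, without the safety margin that [1] adds to absorb simulation error.

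## 3 Optimal Adaptive Composition

### 3.1 Mutual Information Charges

**Theorem 1.** *Let $0<p<1$. For $0<v<1-p$, let $z>0$ be the unique solution of*
$$v=1-e^{-z}-p\,(1-e^{-z/p}).\tag{3}$$
*Then*
$$q_{\mathrm{MI}}(p,v)=\exp\Big(-\int_z^{z/p}\frac{e^{-w}}{w}\,dw\Big).\tag{4}$$
*For $v\ge1-p$, we have $q_{\mathrm{MI}}(p,v)=1$.*

*Proof.* See Appendix A.

The upper bound compares the interaction with a reference experiment in which every answer is computed on a fresh sample from $\mathsf D$. There the posterior never moves, so the charges are accurate. The difficulty is that the charges are divergences from the real answers to the reference answers, but they are averaged over reference histories. The chain rule of KL-divergence does not apply to this combination. We replace it by a convex potential of the likelihood ratio.

The matching attack is a sieve. It repeatedly requests randomized bits that eliminate candidates. When a fraction $f$ of the candidates survives, it eliminates the true one at $e^{-z/f}$ times the rate of a false one. The tests can become more reliable as $f$ falls, because the user is charged only in proportion to the prior mass being tested.

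### 3.2 Gaussian Charges

**Theorem 2.** *For $0<p<1$ and $v>0$, the value $q_{\mathrm G}(p,v)$ is the unique $q\in(p,1)$ with*
$$\mathrm{kl}(p\|q)=v.\tag{5}$$
*It is approached by deterministic $\{0,1\}$-valued mechanisms with the noise (2).*

*Proof.* See Appendix B.

For $p=1/2$, Theorem 2 reads $q\le\frac12+\frac12\sqrt{1-e^{-2v}}$. This improves on (1), since for $q=(1+a)/2$ with $0<a<1$,
$$\mathrm{kl}(\tfrac12\|q)=\sum_{j\ge1}\frac{a^{2j}}{2j}>\sum_{j\ge1}\frac{a^{2j}}{2j(2j-1)}=\mathrm{kl}(q\|\tfrac12).$$
Thus the individual membership guarantees of [2] can be obtained without posterior tracking. This comparison is at equal budgets; the two methods generally add different noise.

Theorems 1 and 2 also show that the slack in $c_{\mathrm{MI}}\le c_{\mathrm G}$ has value. Removing it is harmless for one release, but under adaptive composition it can remove all protection.

**Example 1 (Largest Success Rates).** The third row uses the parameters of [1, Example 1].

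| $p$ | $v$ | Bound (1) with $\mathsf{MI}=v$ | $q_{\mathrm G}$ | $q_{\mathrm{MI}}$ |
|---|---|---|---|---|
| $1/2$ | $1/4$ | 0.838 | 0.814 | 0.882 |
| $1/2$ | $1/2$ | 0.952 | 0.898 | 1 |
| $0.01$ | $1$ | 0.36 | 0.654 | 1 |
| $\to0$ | $1/4$ | 0 | 0.221 | 0.392 |
| $\to0$ | $1$ | 0 | 0.632 | 1 |

### 3.3 Full Reconstruction

The last two rows show that entropy alone does not protect the secret. These limits are attained for the simplest task, by short attacks. Let $\mathrm{li}(x)=\int_0^x dt/\log t$.

**Corollary 1.** *Let $X$ be uniform on $\{0,1\}^n$ and fix $v>0$. As $n\to\infty$, the optimal probability of outputting $X$ tends to*

- *$e^{\mathrm{li}(1-v)}$ for $v<1$, and $1$ for $v\ge1$, under mutual information charges;*
- *$1-e^{-v}$ under Gaussian charges.*

*For every $\eta>0$, an attack with $n+O_{v,\eta}(1)$ scalar releases comes within $\eta$ of the limit.*

*Proof.* See Appendix C.

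For small $v$, the two limits are asymptotic to $e^{\gamma}v\approx1.781v$ and $v$, where $\gamma$ is Euler's constant. The next theorem describes a bounded number of rounds.

**Theorem 3.** *Fix $k\ge1$ and $v>0$, and let $X$ be uniform on $N$ points. With $k$ releases of arbitrary dimension and budget $v$ for either charge, the optimal probability of outputting $X$ is*
$$(1+o(1))\,\frac{v}{\log^{(k)}N}\qquad(N\to\infty).$$

*Proof.* See Appendix D.

By (1), two releases of any fixed total budget can therefore leak $\Omega(n/\log n)$ nats about an $n$-bit secret.

## 4 Linear Composition without the Posterior

When $p$ is small, a user will want (1) back. The attacks above concentrate the posterior on inputs whose outputs are atypical under the prior. We therefore keep Gaussian noise for typical outputs and treat atypical ones separately. An atypical output is transmitted only with small probability, and it is rescaled so that the answer remains unbiased.

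> **Algorithm 1: Posterior-Free Perturbation**
>
> **Input:** The value $y=\mathcal M(X)\in\mathbb R^d$ of a deterministic mechanism, a charge $b\in(0,1]$, a center $\mu$, and a positive semi-definite matrix $C\neq0$. Both $\mu$ and $C$ are chosen without access to $X$, for example by simulation on $\mathsf D$.
>
> 1. Set $s=\mathrm{Tr}\,C^{1/2}$, $\;A=sC^{1/2}+(s^2/d)\mathbf I$, and $u=A^{-1/2}(y-\mu)$.
> 2. Draw independent $G,G'\sim\mathcal N(0,\mathbf I)$.
> 3. If $\|u\|\le1$, set $Z_0=u+G/\sqrt b$ and $Z_1=0$.
> 4. Otherwise, let $j=\lceil\log_2\|u\|\rceil$ and $\epsilon_j=b/(1+4\log(j+1))$. Set $Z_0=G/\sqrt b$. With probability $\epsilon_j$ set $Z_1=(u+2^jG')/\epsilon_j$, and otherwise set $Z_1=0$.
>
> **Output:** $Y=\mu+A^{1/2}(Z_0+Z_1)$.

**Theorem 4.** *Algorithm 1 has the following properties.*

*(i) If it answers adaptively chosen mechanisms with charges summing to at most $v$, then $\mathsf{MI}(X;H_T)\le v$. This holds for every prior and for all choices of $\mu$ and $C$.*

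*(ii) For every $y$, we have $\mathbb E[Y\mid y]=y$ and, taking $j=0$ when $\|u\|\le1$,*
$$\mathbb E\big[\|Y-y\|^2\mid y\big]\le\frac{2s^2}{b}\Big(1+5\|u\|^2\big(1+4\log(j+1)\big)\Big).$$

*(iii) Suppose that, under $\mathsf D$, we have $\mathbb E(y-\mu)(y-\mu)^T\preceq C$ and $\|y-\mu\|\le r$. With $R=\max\{1,r\sqrt d/s\}$,*
$$\mathbb E\|Y-y\|^2\le\frac{(\mathrm{Tr}\,C^{1/2})^2}{b}\Big(12+40\log(2+\log_2R)\Big).$$

*Proof.* See Appendix E.

With the true mean and covariance, (iii) is the error in (2) times a doubly logarithmic factor. An inaccurate simulation affects only utility, so the privacy guarantee has no confidence parameter. We have not optimized the constants. The noise on atypical outputs is heavy-tailed, and (iii), like (2), is an average over the prior. For an adaptively chosen mechanism, (ii) gives the error at the actual secret.

For comparison, [1, Theorem 9] states that centered Gaussian noise needs magnitude $\Omega(r\sqrt{d/b})$ at *every* output in order to protect all priors. Theorem 4 shows that this conclusion does not extend to general unbiased noise.

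The doubly logarithmic factor is needed already in dimension one.

**Definition 4 (Oblivious Perturbation).** An *oblivious perturbation* assigns a kernel $K^{\pi,b}$ to each finitely supported law $\pi$ on $\mathbb R$ and each $b\in(0,1]$. For each $y$ in the support of $\pi$, the law $K^{\pi,b}_y$ has mean $y$ and finite variance. A mechanism $\mathcal M$ with charge $b$ is answered by a sample from $K^{\pi,b}_{\mathcal M(X)}$, where $\pi$ is the prior law of $\mathcal M(X)$. The perturbation *composes linearly* if $\mathsf{MI}(X;H_T)\le v$ for every $v$, every prior, and every adaptive interaction whose charges sum to at most $v$.

Algorithm 1 with the true mean and variance is an example. Some requirement such as unbiasedness is needed, since otherwise one could just publish the prior mean.

**Theorem 5.** *Fix $b\in(0,1]$. For all large $R$, there is a law $\pi$ on $[-R,R]$ with mean $0$ and variance $1$ on which every oblivious perturbation that composes linearly has mean squared error at least*
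$$\Big(\frac18-o(1)\Big)\frac{\log\log R}{b}.$$

*Proof.* See Appendix F.

## 5 Related Works

### 5.1 Composition of Privacy Guarantees

**PAC Privacy**: The online algorithm of [1, Theorem 8] handles dependence between mechanisms that the user can simulate. It does not address an unknown adversarial strategy, so our attacks do not contradict it. The closest work is [2], whose interaction model we follow. It observes that prior calibration fails to control conditional mutual information and repairs this through the posterior. Theorems 1–3 determine what holds without a repair. Theorem 4 avoids both posterior tracking and the tradeoff described in (b) of Section 1. Tighter accounting for a single release is studied in [3].

**Other Notions**: Definition 3 is the analogue of the optimal composition problem for Differential Privacy [4]. That mutual information under a fixed prior need not compose adaptively is also noted in [5, 6]. Typical stability [7] gives adaptive composition for queries that satisfy a concentration assumption. Theorems 1 and 2 assume only bounds on prior averages.

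### 5.2 Sequential Testing and Information Measures

**Adaptive Sensing**: The ingredients of Theorem 2 come from sparse recovery. Change-of-measure lower bounds for adaptive sensing appear in [8, 9]. Malloy and Nowak [10] run Wald's sequential test [11] on each coordinate and show that adaptivity changes which direction of the KL-divergence governs the sample size. Their sequential thresholding is also an elimination procedure. Our bisection step follows compressive binary search [12], and iterated logarithms in the number of rounds are familiar from best-arm identification [13]. Those works count samples or sensing energy. We know of no earlier counterpart of (3)–(4), where the channels are arbitrary and the price is mutual information.

**Other Techniques**: The proof of Theorem 2 applies to any charge that dominates $\inf_W\mathbb E\,\mathcal D_{KL}(W\|K_X)$. This quantity is the umlaut information [14], a variant of the lautum information [15]. Chain rules for the Hellinger distance [16] offer a route to bounds of order $p+v$ in Theorem 1, with a loss in the constant. Our exact bound uses a special function of a martingale, in the manner of Burkholder [17]. Algorithm 1 combines inverse-probability weighting with a choice of scale, as is common in unbiased quantization [18].

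## 6 Conclusions and Prospects

Prior calibration retains an exactly computable guarantee against adaptive adversaries, and the guarantee depends on how releases are charged. Gaussian charges suffice for membership inference. For tasks with small prior success rate, neither charge can push the risk below order $v$, while Algorithm 1 restores the non-adaptive bound. Two questions remain.

**Restricted Mechanisms**: Our attacks choose arbitrary functions of the secret. It would be useful to know the optimal success rate when the adversary can only request predictions of a fixed model.

**Approximate Posteriors**: Theorem 5 concerns perturbations that ignore the history. How much of its overhead can be removed with a limited number of approximate posterior samples?

## References

[1] H. Xiao, S. Devadas. PAC Privacy: Automatic privacy measurement and control of data processing. CRYPTO 2023. arXiv:2210.03458.

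[2] X. Zhu, M. Sridhar, S. Devadas. Private prediction via PAC Privacy. arXiv:2601.14033.

[3] T. Zhang, Y. Vorobeychik. Residual-PAC Privacy: Automatic privacy control beyond the Gaussian barrier. arXiv:2506.06530.

[4] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[5] Y. Kawamoto, K. Chatzikokolakis, C. Palamidessi. On the compositionality of quantitative information flow. arXiv:1611.00455.

[6] V. Feldman, T. Steinke. Calibrating noise to variance in adaptive data analysis. arXiv:1712.07196.

[7] R. Bassily, Y. Freund. Typical stability. arXiv:1604.03336.

[8] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. arXiv:1111.4646.

[9] R. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. arXiv:1206.0648.

[10] M. Malloy, R. Nowak. Sequential testing for sparse recovery. arXiv:1212.1801.

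[11] A. Wald. *Sequential Analysis*. Wiley, 1947.

[12] M. Malloy, R. Nowak. Near-optimal compressive binary search. Preprint, 2012.

[13] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity. COLT 2017.

[14] F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta, L. Lami. Umlaut information. arXiv:2503.18910.

[15] D. Palomar, S. Verdú. Lautum information. IEEE Trans. Inf. Theory, 2008.

[16] T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM 2009.

[17] D. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. Ann. Probab., 1984.

[18] P. Mayekar, H. Tyagi. RATQ: A universal fixed-length quantizer for stochastic optimization. AISTATS 2020.

# Appendix

## A Proof of Theorem 1

The right side of (3) has derivative $e^{-z}-e^{-z/p}>0$ and increases from $0$ to $1-p$. Hence $z$ is well defined.

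### A.1 Upper Bound

Let $\mathbb P$ be the law of $(X,H_T)$ and let $\mathcal S$ be the event that the adversary succeeds. Let $\mathbb Q$ be the law obtained when each $Y_t$ is drawn from $\bar K^t$ instead of $K^t_X$. Under $\mathbb Q$, the secret is independent of the history, so $\mathbb Q(\mathcal S)\le p$. Define
$$\lambda_t=\frac{dK^t_X}{d\bar K^t}(Y_t),\qquad L_t=\lambda_1\cdots\lambda_t,\qquad \phi(\lambda)=\lambda\log\lambda-\lambda+1\ge0 .$$
The density $\lambda_t$ exists and is at most $1/\mathsf D(X)$, so it is bounded. The product $L_t$ is the density of $\mathbb P$ with respect to $\mathbb Q$ on $(X,H_t)$.

Under $\mathbb Q$, the conditional law of $X$ given $H_{t-1}$ is $\mathsf D$. Therefore $\mathbb E_{\mathbb Q}[\phi(\lambda_t)\mid H_{t-1}]=c_{\mathrm{MI}}(K^t)$, and

$$\mathbb E_{\mathbb Q}[\lambda_t\mid X,H_{t-1}]=1,\qquad \sum_t\mathbb E_{\mathbb Q}\,\phi(\lambda_t)\le v.\tag{6}$$

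We now construct the potential. Let $h(w)=w-1+e^{-w}$, which is non-negative on $\mathbb R$. For $w>0$, put
$$E_1(w)=\int_w^\infty\frac{e^{-t}}t\,dt,\qquad \ell(w)=w\,e^{E_1(w)}.$$
Then $(\log\ell)'(w)=h'(w)/w$, which is positive and is bounded near $0$. Thus $\ell$ increases from some $\ell_0>0$ to $\infty$. Set $\zeta(L)=\ell^{-1}(L)$ for $L>\ell_0$, set $\zeta(L)=0$ for $0\le L\le\ell_0$, and define
$$g(L)=h(\zeta(L)).$$
For $L>\ell_0$ we have $L\zeta'(L)=\zeta/h'(\zeta)$, and hence $g'(L)=\zeta/L=e^{-E_1(\zeta)}$. This derivative increases from $0$. So $g$ is convex, vanishes on $[0,\ell_0]$, and is strictly increasing afterwards.

**Lemma 1.** *For all $L,\lambda\ge0$,*
$$g(L\lambda)\le g(L)+\zeta(L)(\lambda-1)+\phi(\lambda).$$

*Proof.* Write $\zeta=\zeta(L)$. The right side equals $e^{-\zeta}$ when $\lambda=0$, and equals $\lambda\,h(\zeta+\log\lambda)$ when $\lambda>0$. It is non-negative, so we may assume $u:=L\lambda>\ell_0$.

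Fix $u$ and regard the right side as a continuous function of $L>0$:
$$F(L)=\frac uL\,h(w),\qquad w=\zeta(L)+\log\frac uL .$$
Since $F(u)=g(u)$, it suffices to show that $F$ is smallest at $L=u$.

On $(0,\ell_0]$ we have $F(L)=\phi(u/L)$, which decreases because $u/L>1$.

On $(\ell_0,\infty)$, consider
$$\kappa(t)=\frac{h(t)}{h'(t)}=\frac{t}{1-e^{-t}}-1,$$
which is positive and increasing for $t>0$. We have $L\,dw/dL=\kappa(\zeta)>0$. It follows that $w>0$ throughout: $w\ge\zeta(L)$ when $L\le u$, and $w\ge\zeta(u)$ when $L\ge u$. Differentiating,
$$L\,F'(L)=\frac uL\big(h'(w)\kappa(\zeta)-h(w)\big)=\frac uL\,h'(w)\big(\kappa(\zeta)-\kappa(w)\big).$$
This has the sign of $\zeta-w=\log(L/u)$, as required. ∎

Fix $a>0$. Apply Lemma 1 with $L=aL_{t-1}$ and $\lambda=\lambda_t$, take expectations, and sum over $t$. By (6),
$$\mathbb E_{\mathbb Q}\,g(aL_T)\le g(a)+v .$$
Let $p'=\mathbb Q(\mathcal S)\le p$, and note that $q=\mathbb E_{\mathbb Q}[L_T\mathbf 1_{\mathcal S}]$. If $p'=0$, then $q=0$. Otherwise, Jensen's inequality on $\mathcal S$ and the monotonicity of $g(u)/u$ give
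$$p\,g(aq/p)\le p'g(aq/p')\le g(a)+v.$$
Choose $a=\ell(z)$. By (3), the right side is
$$h(z)+v=p\,h(z/p)=p\,g(\ell(z/p)).$$
Hence $aq/p\le\ell(z/p)$, that is, $q\le e^{E_1(z/p)-E_1(z)}$. This is the upper bound in (4).

### A.2 Matching Attack

A *test* is an adaptive procedure with a bounded number of steps. In each step it chooses a pair $(P,Q)$ from a finite collection with $\mathcal D_{KL}(P\|Q)<\infty$. It then sees a sample from $P$ under hypothesis 1, or from $Q$ under hypothesis 0. Finally it accepts or rejects. Its *cost* is the sum of $\mathcal D_{KL}(P\|Q)$ over the steps taken.

**Lemma 2.** *Suppose a test accepts with probability $q$ under hypothesis 1. Suppose that under hypothesis 0 it accepts with probability less than $p$ and has expected cost less than $v$. Let $\eta>0$, and let the secret space be split into $m$ equiprobable cells, with $m$ large enough in terms of the test, $p$, $v$ and $\eta$.*

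*Then an adversary with budget $v$ for $c_{\mathrm{MI}}$ can use $O(m)$ releases to list at most $pm$ cells whose union contains $X$ with probability at least $q-\eta$. If all pairs have the form $(\mathcal N(1,\sigma^2),\mathcal N(0,\sigma^2))$, the same holds for $c_{\mathrm G}$.*

*Proof.* Run the test once for each cell. To perform a step, request the release with $K_x=P$ for $x$ in that cell and $K_x=Q$ elsewhere. Its charge satisfies
$$c_{\mathrm{MI}}(K)\le\mathbb E\,\mathcal D_{KL}(K_X\|Q)=\mathcal D_{KL}(P\|Q)/m.$$
In the Gaussian case, the mechanism is the indicator of the cell. Its variance is at most $1/m$, so $c_{\mathrm G}$ obeys the same bound.

Given $X$, the runs are independent. One is under hypothesis 1 and the other $m-1$ are under hypothesis 0. Costs are bounded. By the law of large numbers, with probability $1-o(1)$ the total charge is below $v$ and fewer than $pm$ cells are accepted. The adversary lists the accepted cells, and gives up if the list or the next charge would exceed its limit. ∎

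The listing task has prior success rate at most $p$. It therefore remains to construct a test.

Let $\Delta=\log(1/p)/k$, with $k$ large. In step $j=0,\dots,k-1$, observe a bit that equals $1$ with probability $\Delta$ under hypothesis 0, and with probability $\Delta\exp(-ze^{j\Delta})$ under hypothesis 1. Stop and reject at the first $1$. Accept if none occurs.

As $k\to\infty$, the acceptance probability under hypothesis 0 tends to $p$. Under hypothesis 1 it tends to
$$\exp\Big(-\int_0^{\log(1/p)}e^{-ze^t}dt\Big),$$
which is (4) after the substitution $w=ze^t$. Uniformly for $\lambda\in[0,1]$, we have $\mathrm{kl}(\Delta\lambda\|\Delta)=\Delta\phi(\lambda)+O(\Delta^2)$. So the expected cost under hypothesis 0 tends to
$$\int_0^{\log(1/p)}e^{-t}\phi(e^{-ze^t})\,dt
=z\int_z^{z/p}\frac{1-e^{-w}-we^{-w}}{w^2}\,dw
=z\Big[-\frac{1-e^{-w}}w\Big]_z^{z/p}=v .$$

To obtain the strict inequalities in Lemma 2, first decrease $z$ slightly and then decrease $p$ by a sufficiently small amount. By continuity, the success rate approaches (4).

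Finally, as $v\uparrow1-p$ we have $z\to\infty$, and (4) tends to $1$. Monotonicity in $v$ settles the case $v\ge1-p$. ∎

## B Proof of Theorem 2

**Upper Bound**: For each Gaussian release there is a law $W$ with

$$\mathbb E_{X\sim\mathsf D}\,\mathcal D_{KL}(W\|K_X)\le c_{\mathrm G}(K).\tag{7}$$

For deterministic $\mathcal M$, take $W=\mathcal N(\mathbb E\mathcal M(X),\Sigma_B)$, which gives equality. For randomized $\mathcal M$, take $W=\bar K$. Convexity gives $\mathcal D_{KL}(\bar K\|K_x)\le\mathbb E_{X'}\mathcal D_{KL}(K_{X'}\|K_x)$. Matching the mixture components by any permutation $\pi$, joint convexity gives
$$\mathcal D_{KL}(K_{x'}\|K_x)\le\frac{\mathbb E_\theta\|\mathcal M(x,\theta)-\mathcal M(x',\pi(\theta))\|^2}{2\sigma^2}.$$
This proves (7).

Let $\mathbb Q$ now be the law of $(X,H_T)$ when $Y_t$ is drawn from the law $W^t$ attached to $K^t$. Again $X$ is independent of the history under $\mathbb Q$. The chain rule and (7) give
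$$\mathcal D_{KL}(\mathbb Q\|\mathbb P)=\sum_t\mathbb E_{\mathbb Q}\,\mathcal D_{KL}(W^t\|K^t_X)\le\mathbb E_{\mathbb Q}\sum_tc_{\mathrm G}(K^t)\le v.$$
By data processing, $\mathrm{kl}(\mathbb Q(\mathcal S)\|q)\le v$. Since $\mathbb Q(\mathcal S)\le p$, we obtain $\mathrm{kl}(p\|q)\le v$ whenever $q\ge p$.

**Matching Attack**: Take $q'$ slightly below the solution of (5), and $p'<p$ close enough to $p$ that $\mathrm{kl}(p'\|q')<v$. Let $\Lambda$ be a unit-variance Brownian motion with drift $1/2$ under hypothesis 1 and drift $-1/2$ under hypothesis 0. Then $e^{\Lambda}$ is the likelihood ratio. Let $\tau$ be the exit time of $\Lambda$ from
$$\Big(\log\frac{1-q'}{1-p'},\ \log\frac{q'}{p'}\Big).$$
Optional stopping shows that the upper exit has probability $p'$ under hypothesis 0, and hence $q'$ under hypothesis 1. It also gives
$$\tfrac12\mathbb E_0\tau=-\mathbb E_0\Lambda_\tau=\mathrm{kl}(p'\|q').$$

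The log-likelihood ratio of $j$ samples from $(\mathcal N(1,\sigma^2),\mathcal N(0,\sigma^2))$ is distributed, as a process in $j$, like $\Lambda_{j/\sigma^2}$. These samples cost $j/(2\sigma^2)$. Consider the test that stops when this sampled process leaves the interval or $j/\sigma^2$ reaches a cutoff, and accepts on an upper exit.

Brownian motion almost surely crosses a boundary immediately after hitting it. So, as $\sigma\to\infty$, the sampled exit time and exit side converge almost surely to the continuous ones. Take first the cutoff and then $\sigma$ large. By bounded convergence, the test has acceptance probabilities arbitrarily close to $p'$ and $q'$, and expected cost below $v$ under hypothesis 0. Lemma 2 completes the attack. In dimension one, the noise (2) with $b=c_{\mathrm G}(K)$ is exactly $\mathcal N(0,\sigma^2)$. ∎

## C Proof of Corollary 1

Let $p\to0$ and $v_p\to v$. The solution of (5) with budget $v_p$ tends to $1-e^{-v}$. If $v<1$, the solution of (3) tends to $z=-\log(1-v)$. Then (4) tends to $e^{-E_1(z)}=e^{\mathrm{li}(1-v)}$. Taking $p=2^{-n}$ proves the upper bounds.

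For the attacks, fix a small $p=2^{-a}$, with $a$ an integer, and put
$$v_p=v-4p\,(2+\log(1/p)).$$
Apply Lemma 2 with budget $v_p$, using the test from Appendix A or B and cells defined by prefixes. This takes a number of releases independent of $n$. It yields a set that contains $X$ with probability arbitrarily close to $q_\bullet(p,v_p)$. Pad the set to exactly $p2^n$ strings.

Now bisect $n-a$ times. In step $j$, request the indicator of half of the current set, with Gaussian noise satisfying $\sigma_j^{-2}=8(j+\log(1/p))$. Keep that half if the answer exceeds $1/2$, and keep the other half otherwise.

If $X$ is in the current set, the step loses it with probability at most $\exp(-1/(8\sigma_j^2))=pe^{-j}$. The total error is thus at most $p$. The tested half has prior mass $p2^{-j}$, so under either charge the bisection costs at most
$$\sum_{j\ge1}4p\,2^{-j}\big(j+\log(1/p)\big)=v-v_p.$$
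Letting $p\to0$ proves the lower bounds. For mutual information charges with $v\ge1$, use monotonicity in $v$. ∎

## D Proof of Theorem 3

Put $N_k=N$ and $N_{t-1}=\log N_t$, so that $N_0=\log^{(k)}N$. Since $c_{\mathrm{MI}}\le c_{\mathrm G}$, it suffices to prove the upper bound for $c_{\mathrm{MI}}$ and the lower bound for $c_{\mathrm G}$.

**Upper Bound**: Use the notation of Appendix A.1. Set $a_0=1=L_0$, and $a_t=N_t/N_{t-1}^2$ for $t\ge1$. Then $\log(a_t/a_{t-1})=(1-o(1))N_{t-1}$. Since $\phi(\lambda)\ge\lambda(\log\lambda-1)$, (6) gives
$$\mathbb P(L_{t-1}\le a_{t-1},\,L_t>a_t)
\le a_{t-1}\,\mathbb E_{\mathbb Q}\big[\lambda_t\mathbf 1\{\lambda_t>a_t/a_{t-1}\}\big]
\le(1+o(1))\frac{a_{t-1}v}{N_{t-1}}.$$
This is $(1+o(1))v/N_0$ for $t=1$, and $O(N_0^{-2})$ for $t\ge2$. Also,
$$\mathbb P(\mathcal S,\,L_k\le a_k)\le a_k\,\mathbb Q(\mathcal S)\le a_k/N\le N_0^{-2}.$$
These $k+1$ events cover $\mathcal S$, which proves the upper bound.

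**Matching Attack**: Fix $\epsilon>0$ and let $\alpha=v/((1+2\epsilon)N_0)$. Start with any set $A_0$ of $\lfloor\alpha N\rfloor$ candidates.

In round $t$, split $A_{t-1}$ as evenly as possible into $m_t=\lceil N_t\rceil$ cells, some possibly empty. Let $\mathcal M(x)$ be the $i$-th standard basis vector when $x$ is in cell $i$, and $0$ when $x\notin A_{t-1}$. Request $\mathcal M$ with noise $\mathcal N(0,\sigma_t^2\mathbf I)$, where $\sigma_t^{-2}=2(1+\epsilon)\log m_t$. Let $A_t$ be the cell with the largest coordinate.

The maximum of $m_t$ standard Gaussians is below $\sqrt{(2+\epsilon)\log m_t}$ with probability $1-o(1)$. So if $X\in A_{t-1}$, then $X\in A_t$ with probability $1-o(1)$. Since $|A_k|\le1$, the attack succeeds with probability $(1-o(1))\alpha$.

Round $t$ has Gaussian charge at most $(1+\epsilon)(|A_{t-1}|/N)\log m_t$. For $t=1$, this is at most $v(1+\epsilon)/(1+2\epsilon)+o(1)$. For $t\ge2$, we have $|A_{t-1}|/N\le\alpha/N_{t-1}+1/N$, so the charge is $O(\alpha+(\log N)/N)=o(1)$. Thus the budget is respected for large $N$, and we let $\epsilon\to0$.

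The attack also works if the user insists on the noise (2). The adversary submits $\Sigma^{1/2}\mathcal M$ with charge $b=\mathrm{Tr}\,\Sigma/(2\sigma_t^2)$ and receives noise of covariance $\sigma_t^2\Sigma$. This is equivalent to the isotropic release, because the component of $\mathcal M(X)$ in the kernel of $\Sigma$ is a known constant. ∎

## E Proof of Theorem 4

**(i)** Let $\beta=b/3$, so that $-\log(1-\beta)\le b/2$ and $\epsilon_j\le\beta$ for all $j\ge1$. We compare the independent pair $(Z_0,Z_1)$ with the law $\mathcal N(0,\mathbf I/b)\otimes W_1$, where
$$W_1=(1-\beta)\,\delta_0+\beta\sum_{j\ge1}\frac1{j(j+1)}\,\mathcal N\big(0,4^j\epsilon_j^{-2}\mathbf I\big).$$

If $\|u\|\le1$, the KL-divergence is $b\|u\|^2/2-\log(1-\beta)\le b$.

If $\|u\|>1$, then $Z_0$ contributes nothing. For $Z_1$, bound the continuous part of $W_1$ from below by its $j$-th term. The divergence is then at most
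$$(1-\epsilon_j)\log\frac{1-\epsilon_j}{1-\beta}
+\epsilon_j\Big(\log\frac{\epsilon_j\,j(j+1)}{\beta}+\frac{\|u\|^2}{2\cdot4^j}\Big)
\le\frac b2+\epsilon_j\Big(2\log(j+1)+\frac12\Big)=b.$$

By data processing, there is a single law $W$ such that $\mathcal D_{KL}(\mathsf P_{Y\mid y}\|W)\le b$ for every $y$. A release therefore has mutual information at most $b$ under every law of $X$, including the posterior given any history. The chain rule gives $\mathsf{MI}(X;H_T)\le\mathbb E\sum_tb_t\le v$.

**(ii)** In both branches $\mathbb E[Z_0+Z_1]=u$, so $Y$ is unbiased. Note that $\mathrm{Tr}A=2s^2$. The squared error is $\mathrm{Tr}A/b$ in the first branch. In the second branch it is
$$\frac{\mathrm{Tr}A}b+\Big(\frac1{\epsilon_j}-1\Big)u^TAu+\frac{4^j\,\mathrm{Tr}A}{\epsilon_j}.$$
The claim follows from $u^TAu\le\|u\|^2\mathrm{Tr}A$ and $4^j\le4\|u\|^2$.

**(iii)** The matrices $A$ and $C$ commute, so
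$$\mathbb E\|u\|^2\le\mathrm{Tr}(A^{-1}C)\le\mathrm{Tr}\,C^{1/2}/s=1.$$
Since $A\succeq(s^2/d)\mathbf I$, we have $\|u\|\le R$, and hence $j+1\le2+\log_2R$. Averaging (ii) gives the bound. ∎

## F Proof of Theorem 5

We first show that an oblivious perturbation that composes linearly must protect every prior on the same support.

**Lemma 3.** *Suppose an oblivious perturbation composes linearly. Let $\nu$ be any law on the support of $\pi$, and let $U\sim\nu$ and $Z\sim K^{\pi,b}_U$. Then $\mathsf{MI}(U;Z)\le b$.*

*Proof.* Choose an integer $m\ge2$ with $\nu/m\le\pi$, and write $\pi=\frac1m\nu+(1-\frac1m)\pi'$. Let the secret consist of independent variables: an index $I$ uniform on $\{1,\dots,m\}$, and $U_t\sim\nu$ and $U'_t\sim\pi'$ for $t=1,\dots,T$.

Fix $\eta>0$. The adversary first requests $I$ with charge $1$ a total of $n_0$ times. It rounds the average of the answers to a guess $\hat I\in\{1,\dots,m\}$. The answers are unbiased with finite variance, so $\Pr(\hat I=I)\ge1-\eta$ for some $n_0$ independent of $T$.

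Next, for each $t$, it requests with charge $b$ the mechanism that returns $U_t$ if $I=\hat I$ and $U'_t$ otherwise. Here $\hat I$ is a constant in the description of the mechanism, so the prior law of the output is $\pi$.

Condition on $I$ and on the first $n_0$ answers. Since $I$ is a function of the secret, the chain rule bounds the total mutual information from below by this conditional one. On the event $\hat I=I$, the remaining rounds are $T$ independent copies of $(U,Z)$. Linear composition therefore gives
$$(1-\eta)\,T\,\mathsf{MI}(U;Z)\le n_0+Tb.$$
Let $T\to\infty$ and then $\eta\to0$. ∎

Let $J$ be the largest integer with $J^J\le R$, so that $\log J=(1+o(1))\log\log R$. For $j=1,\dots,J$, put $y_j=J^j$. Let $\pi$ place mass $1/(2Jy_j^2)$ at each of $\pm y_j$, and the remaining mass at $0$. It has mean $0$ and variance $1$.

Let $Z$ be the answer under $\pi$, and let $M=\mathbb EZ^2$. By unbiasedness, the mean squared error is $M-1$. We may assume $M\le(\log J)/b$, since otherwise the claim already holds. We have
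$$\frac1{2J}\sum_{j,\pm}\frac{\mathbb E[Z^2\mid\pm y_j]}{y_j^2}\le M.$$
By Markov's inequality, there are at least $J/2$ inputs, with distinct indices $j$, at which $V=|Z|/y_j$ satisfies $\mathbb EV^2\le2M$.

At each such input, unbiasedness gives $\mathbb EV\ge1$. The events $\{V\le1/4\}$ and $\{V>8M\}$ each contribute at most $1/4$ to $\mathbb EV$. By Cauchy–Schwarz,
$$\Pr\big(1/4<V\le8M\big)\ge\frac{(1/2)^2}{2M}=\frac1{8M}.$$

For large $R$ we have $J\ge32M$, so the intervals $(y_j/4,\,8My_j]$ are disjoint. Let $\nu$ be uniform on the selected inputs. From the interval containing $|Z|$, one identifies the input with probability at least $1/(8M)$, whereas the prior success rate is at most $2/J$. Lemma 3, inequality (1), and the bound $\mathrm{kl}(q\|p)\ge q\log(q/(ep))$ give
$$b\ge\frac1{8M}\log\frac{J}{16eM}.$$
Since $M\le(\log J)/b$, we conclude that $M\ge(1-o(1))(\log J)/(8b)$. ∎
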